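# OFF-POLICY LEARNING WITHOUT CRITIC FEATURES: NEARLY PARAMETRIC RATES FOR PERIODIC ELLIPTIC DIFFUSIONS WITH CONTROLLED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-sample guarantees for continuous-time reinforcement learning usually assume that a known function class approximates the value function. We show that this assumption can be dropped for periodic, uniformly elliptic diffusions with Lipschitz coefficients, even when the drift, the reward and an action-dependent noise coefficient are all unknown. The data are one logged trajectory of physical duration $T$, sampled at a polynomially small interval. For any Lipschitz policy covered by the logged actions, we estimate the return with error $T^{-1/2}$ times a power of $\log T$. The state dimension affects the constants, that power and the required interval, but not the exponent $1/2$. Consequences include global optimization over covered policy classes and, for smooth action effects, deterministic policy gradients with mean-squared error $T^{-2/3}$ up to logarithms. Lower bounds show that the exponent must tend to zero with the dimension if a single coordinate is noiseless, or if the trajectory is replaced by independent transitions.

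## 1 INTRODUCTION

A controller that randomizes its action at high frequency can see what each action does to the state. AdvG (Anonymous, 2026) exploits this through *cell pairing*: each action perturbation is multiplied by the residual from the same observation interval. Its authors obtain policy gradients with mean-squared error $O(T^{-2/3})$ in physical time $T$, allowing action-dependent noise. Their rate requires known features that represent the value and its local action derivative exactly. Recent off-policy guarantees likewise retain an approximation error for a prescribed function class (Mou, 2026; Yao et al., 2026).

Such features are rarely available for an unknown nonlinear system. This raises two questions. Does a high-frequency log determine the returns of other policies accurately without them? Which property of the system decides the answer?

**The approximation challenge.** A Lipschitz drift in dimension $d$ can be learned only at rate $T^{-1/(2+d)}$ (Dalalyan & Reiß, 2007). The return depends nonlinearly on the unresolved part of the drift, and this effect does not average out. Theorem 5.2 shows that no estimator based on independent transitions avoids the resulting curse of dimensionality.

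**The change-of-measure challenge.** Products of importance ratios over $1/h$ cells degenerate as the interval $h$ shrinks. When actions change the noise, the state-path laws of different policies can also be mutually singular, so Girsanov weights are unavailable.

**Approach and contributions.** We use cell pairing to build an observed process whose drift and covariance contain the coefficients of the target policy. The bias left by a coarse critic is a sum of correlations of these coefficients at nearby points. An elliptic path visits nearby points in every order, so it can measure these correlations without resolving the coefficients themselves. We obtain three results.

*Evaluation without features.* For periodic, uniformly elliptic, Lipschitz systems and $h\le T^{-C}$, the return of a covered Lipschitz policy can be estimated with error $\widetilde O(T^{-1/2})$ in every fixed dimension (Theorem 4.1).

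*Optimization and gradients.* In the same setting, one log selects a nearly best member of a covered policy class, without gradient dominance (Corollary 4.2). With three action derivatives, AdvG's exploration gives gradient risk $\widetilde O(T^{-2/3})$ without features or resets (Corollary 4.3).

*Limits.* One noiseless coordinate restores the curse of dimensionality, even with continuous observation (Theorem 5.1). Independent transitions do too, and some logarithmic loss in Theorem 4.1 is unavoidable when $d\ge9$ (Theorem 5.2).

## 2 Problem Formulation

**Control objective.** The state $X_t\in\mathbb R^d$ follows
$$dX_t=b(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dW_t,\qquad \Sigma=\sigma\sigma^\top,$$
with reward rate $r(X_t,A_t)$. The functions $b,\sigma,r$ are unknown.

For a Markov policy $\pi$, possibly deterministic, let $b^\pi,\Sigma^\pi,r^\pi$ be the averages of $b,\Sigma,r$ under $\pi(\cdot\mid x)$. Given a discount rate $\beta>0$ and a known initial density $\nu$, set
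$$L^\pi=\tfrac12\Sigma^\pi:\nabla^2+b^\pi\cdot\nabla,\qquad V^\pi=(\beta-L^\pi)^{-1}r^\pi,\qquad J(\pi)=\int\nu V^\pi .$$
For randomized policies this is the usual high-frequency return (Jia et al., 2025).

**Assumption 2.1 (Dynamics).** *All functions of the state are 1-periodic, and $\nu\le B$ is a density on the torus $\mathbb T^d$. The functions $b,\sigma,r$ are bounded by $B$ and $B$-Lipschitz in $x$, and $\Sigma\succeq B^{-1}I$.*

**Logged data.** At time $ih$, the logging policy draws $A_i\sim\pi_0(\cdot\mid X_{ih})$ and holds it for time $h$. The learner sees $X_{ih}$, $A_i$ and $r_i=r(X_{ih},A_i)$ for $ih\le T$. The starting state is arbitrary.

**Assumption 2.2 (Covered Lipschitz policy).** *There is a known function $w(x,a)$ such that, at every state,*
$$\int w\,d\pi_0=1,\qquad \int w^4\,d\pi_0\le B,\qquad \int w\,(b,\Sigma,r)\,d\pi_0=(b^\pi,\Sigma^\pi,r^\pi).$$
*The $\pi_0$-averages of $b,\Sigma,wb,w\Sigma,wr,w^2\Sigma$ are $B$-Lipschitz in $x$.*

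For a suitable $B$, this holds in each of the following cases.

- The action set is finite, both policies are Lipschitz, and $\pi_0$ is known and bounded below. Take $w=\pi/\pi_0$.
- Both policies are known Gaussians with the same constant covariance and Lipschitz means. Take the density ratio.
- The target is a deterministic Lipschitz actor $\mu$, the logged actions are uniform on a cube, and $b,\Sigma,r$ are polynomials of bounded degree in $a$. Take $w=\sum_jP_j(\mu(x))P_j(a)$, where the $P_j$ are the orthonormal polynomials up to that degree. This includes control-affine drift and noise with quadratic cost.

## 3 A MULTISCALE CELL-PAIRING ESTIMATOR

**The paired process.** Put $D=2d+1$, $w_i=w(X_{ih},A_i)$ and $\Delta X_i=X_{(i+1)h}-X_{ih}$. Using auxiliary standard Gaussians $N_i,N_i'$, define a chain $Z$ whose first block is $X$ and whose increments are
$$\Delta Z_i=\big(\Delta X_i,\ \ w_i\Delta X_i+\sqrt h N_i,\ \ hw_ir_i+\sqrt hN_i'\big).\tag{1}$$
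As $h\to0$, it approaches the diffusion on $\mathbb T^D$ with generator $L=\frac12\Gamma:\nabla^2+f\cdot\nabla$, where
$$f=(b^{\pi_0},b^\pi,r^\pi),\qquad \Gamma=\begin{pmatrix}\Sigma^{\pi_0}&\Sigma^\pi&0\\ \Sigma^\pi&I+\int w^2\Sigma\,d\pi_0&0\\0&0&1\end{pmatrix}.\tag{2}$$
Quadratic variation reveals $\Gamma$ at visited points. The drift $f$ is seen only through noise.

**Local functionals.** We express the return through integrals of the form
$$\int K\big(x_1,\dots,x_k;\Gamma(x_1),\dots,\Gamma(x_k)\big)\prod_{v\in\mathsf N}f_{i_v}(x_v)\,dx,\tag{3}$$
where $K$ is supported on tuples of nearby points. To estimate (3), we average over nearby times and divide by Gaussian approximations to the transition densities.

A raw increment cannot stand in for $f$ here, because it is correlated with the later points of the tuple. We use a four-point *probe* instead. The remaining bias again has the form (3), so the correction can be iterated.

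**Algorithm 1: Off-policy evaluation**

1. Form (1), cut it into separated segments, and record realized covariances (Lemma A.1).
2. Expand the critic form $\mathcal B$ in (10) into functionals (3).
3. For a bounded number of rounds, estimate each current functional on fresh segments, then replace it by the functionals that describe the bias (Proposition B.5).
4. Solve the estimated critic equation and return (11).

## 4 Convergence Analysis

**Theorem 4.1 (Evaluation without features).** *Under Assumptions 2.1 and 2.2, there is $C=C(d,B,\beta)$ with the following property. For $T\ge3$, $0<\delta<1/2$ and $h\le T^{-C}$, a randomized estimator satisfies*
$$|\widehat J-J(\pi)|\le C(\log T)^C\sqrt{\frac{\log(1/\delta)}{T}}$$
*with probability at least $1-\delta$.*

Lipschitz regularity suffices in every dimension. The same log can be reused for many policies.

**Corollary 4.2 (Global policy optimization).** *In this setting, let every policy in a class $\mathcal P$ satisfy Assumption 2.2. Suppose $\mathcal P$ contains a $1/T$-net of size $N$ for the distance $\sup_x\int|w-w'|\,d\pi_0$. Then one can select $\widehat\pi\in\mathcal P$ such that, with probability at least $1-\delta$,*
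$$\sup_{\pi\in\mathcal P}J(\pi)-J(\widehat\pi)\le C(\log T)^C\sqrt{\frac{\log(N/\delta)}T}.$$

For a bounded Lipschitz parameterization with $p$ parameters, the loss is $\widetilde O(\sqrt{p/T})$, however nonconcave the return is.

**Corollary 4.3 (Deterministic policy gradients).** *Let Assumption 2.1 hold with Euclidean actions, and let $b,\sigma,r$ have three bounded action derivatives. Let $\mu_\phi$ have three bounded parameter derivatives, with $\mu_\phi$ and $\partial_\phi\mu_\phi$ Lipschitz in $x$. Log the actions $\mu_\phi(X_{ih})+\sigma_eU_i$, with standard Gaussian $U_i$, $\sigma_e=T^{-1/6}$ and $h\le T^{-C}$. Then an estimator satisfies*
$$\mathbb E\|\widehat g-\nabla_\phi J(\mu_\phi)\|^2\le C(\log T)^CT^{-2/3},$$
*where $C$ also depends on these bounds and on the action and parameter dimensions. The exponent is optimal over such models.*

## 5 Minimax lower bounds

The following examples have actions $\pm1$, uniform logging and target policy $A\equiv1$. Fix an integer $m\ge1$, and let $T$ be large and $h\le T^{-3}$. All coefficients have $C^m$ norms bounded independently of $T$. We call an error $\Delta$ *unavoidable* if every estimator errs by at least $\Delta$, with probability at least $1/3$, in some model of the stated kind.

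**Theorem 5.1 (One noiseless coordinate).** *Let $d\ge3$ and $\sigma=\operatorname{diag}(0,1,\dots,1)$, and keep all other parts of Assumptions 2.1 and 2.2. Then the error*
$$c\,T^{-3(10m+27)/(d-2)}$$
*is unavoidable. This holds even if the effect of the action on the drift is known and the path is observed continuously.*

The noiseless coordinate in the proof is a clock. It prevents the path from visiting two relevant locations in succession.

**Theorem 5.2 (Logarithmic loss and independent transitions).** *Let $d>4m+4$ and $\sigma=I$, with a known reward and Assumptions 2.1 and 2.2 in force.*

*(i) For a logged trajectory, the error $c\sqrt{\log T/T}$ is unavoidable.*

*(ii) For $T/h$ independent transitions from uniformly distributed states, the error $c\,T^{-(4m+2)/(4m+d)}$ is unavoidable.*

## 6 Conclusion

For the periodic elliptic systems studied here, a fine log evaluates covered policies at a nearly parametric rate without critic features. Both ellipticity and the order of the observations are essential.

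These are statistical results, and no experiments are reported. The constants in our proof grow very quickly with $d$, so Algorithm 1 is not a practical replacement for AdvG. The optimal power of the logarithm and the extension to unbounded state spaces remain open.

## A REGULARITY AND REDUCTION TO AN OBSERVED DIFFUSION

**Notation.** We take $T$ large. Constants depend only on $d,B,\beta$, and $u\lesssim v$ means $u\le C(\log T)^Cv$. A quantity is *negligible* if it is $\lesssim1/T$.

Rescaling time by a bounded factor, we assume that $h$ is a power of four. A *scale* is a power of two. Fix scales
$$\epsilon\asymp T^{-2},\qquad \ell_0\asymp T^{-1/(100D)},$$
and put $n_0=100D$, so that $\ell_0^{n_0}$ is negligible. We write $u_\ell(x)=\ell^{-D}u(x/\ell)$ for rescaled kernels.

The quadratic form of $\Gamma$ at $(u,v,s)$ is at least $B^{-1}|u+v|^2+|v|^2+s^2$, by Jensen's inequality. Hence $\Gamma$ takes values in a known compact convex set $\mathcal K$ of positive definite matrices whose $(1,2)$ block is symmetric and at least $B^{-1}I$.

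**Classical estimates.** Let $p_t$ and $P_t$ be the transition density and semigroup of $L$. We use the following facts for bounded, Lipschitz, uniformly elliptic coefficients (Friedman, 1964; Aronson, 1968; Krylov, 1996; 2008). They also apply to $L^\pi$.

* **(H1)** Let $g_t(x,y)$ be the $N(0,t\Gamma(y))$ density at $y-x$, and put
$$H_t(x,y)=\tfrac12(\Gamma(x)-\Gamma(y)):\nabla_x^2g_t(x,y)+f(x)\cdot\nabla_xg_t(x,y).$$
Then $p=\sum_{n\ge0}g\circledast H^{\circledast n}$, where $\circledast$ is space–time convolution. Also $g_t+\sqrt t|H_t|\le Ct^{-D/2}e^{-c|x-y|^2/t}$.
* **(H2)** For $t\le1$, $p_t$ has two-sided Gaussian bounds. It is Hölder in both variables, with constant $Ct^{-C}$.
* **(H3)** For $t\le1$, $\|\nabla P_tu\|_\infty\le Ct^{-1/2}\|u\|_\infty$ and $\|P_tu\|_{C^{2,1/2}}\le Ct^{-5/4}\|u\|_\infty$. The parabolic $C^{2,1/2}$ norm of $(t,x)\mapsto P_tu(x)$ is at most $C\|u\|_{C^{2,1/2}}$.
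* **(H4)** The resolvent $(\beta-L)^{-1}$ is bounded from $C^{1/2}$ to $C^{2,1/2}$ and from $L^2$ to $W^{2,2}$.

By (H2), the diffusion mixes exponentially in total variation on the torus, and its invariant density $\rho$ lies between known positive constants. At the short times used below, periodizing a kernel changes it negligibly.

**Lemma A.1.** *For each $C_1$ there is $C_2$ such that the following holds when $h\le T^{-C_2}$. From the log one can compute $n\ge cT/\log^2T$ segments $(\widetilde Z_t,\widetilde\Gamma_t)$, indexed by $t\in\epsilon^2\mathbb Z\cap[0,2]$, with $\widetilde\Gamma_t\in\mathcal K$. They can be coupled with $n$ independent stationary $L$-diffusions so that, with probability $1-o(1)$, all positions agree and $|\widetilde\Gamma_t-\Gamma(\widetilde Z_t)|\le T^{-C_1}$.*

*Proof.* Conditionally on the past, (1) has mean $hf+O(h^{3/2})$, second moment $h\Gamma+O(h^{3/2})$ and fourth moment $O(h^2)$. Telescope $P_{t-ih}u(Z_{ih})$ and apply Taylor's formula with (H3). Each step contributes $O(h^{5/4})$, so for grid times $t\le1$,
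$$|\mathbb E_zu(Z_t)-P_tu(z)|\le Ch^{1/4}\|u\|_{C^{2,1/2}}.\tag{4}$$

Keep $Z$ at positive multiples of $\epsilon^2$, and add independent Gaussian noise of size $\varsigma$ to each position. This turns a test function bounded by one into a function whose $C^3$ norm in each position is at most $C\varsigma^{-3}$. Replace chain transitions by diffusion transitions, starting from the last. By (H3) and (4), the total change in expectation is at most $T^C\varsigma^{-3}h^{1/4}$.

By (H2), removing the added noise from the diffusion skeleton costs at most $T^C\varsigma^c$ in total variation. The realized covariance over the next $\sqrt h$ units of time estimates $\Gamma(Z_t)$ with $L^2$ error $Ch^{1/4}$, and we project it onto $\mathcal K$.

Choose $\varsigma$, and then $h$, as sufficiently small powers of $T$. Finally, leave gaps of order $\log^2T$ between segments and use exponential mixing. □

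## B ESTIMATING LOCAL FUNCTIONALS

In this appendix, $Z$ is the stationary diffusion and $\Gamma(Z_t)$ is observed exactly. We divide the independent segments into a bounded number of batches.

### B.1 Diagrams and transition ratios

A *diagram* consists of a tree with a bounded number of vertices, edge scales $\epsilon\le\lambda_e\lesssim\ell_0$, a set $\mathsf N$ of *drift vertices*, a kernel $K$ and a number $\mathsf s$ called its *size*. Its value is the integral (3) over $(\mathbb T^D)^k$. Writing $x_e$ for the displacement along an edge, we require:

* **(D1)** At the true $\Gamma$, $\ |K|\lesssim\mathsf s\prod_e\lambda_e^{-D}\mathbf 1\{|x_e|\le\lambda_e\}$.
* **(D2)** Deleting some set of edges $E_0$ leaves at most one drift vertex per component, and $\mathsf s\lesssim\prod_{e\in E_0}\lambda_e$.

With any one vertex held fixed, the integral of $|K|$ is $\lesssim\mathsf s\lesssim1$. Two operations preserve these conditions.

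A *small attachment* extends the tree and multiplies $K$ by a factor bounded by $\lesssim\prod_{e\text{ new}}\lambda_e^{1-D}\mathbf 1\{|x_e|\le\lambda_e\}$. Any new vertex may be a drift vertex. The size is multiplied by $\prod_{e\text{ new}}\lambda_e$, and the new edges join $E_0$.

A *neutral edge* adds a leaf with a factor $\lesssim\lambda^{-D}\mathbf 1\{|x_e|\le\lambda\}$. It may pass a drift label from its parent to the leaf. The size and $E_0$ are unchanged.

All sums of diagrams below have $\lesssim1$ terms.

**Lemma B.1.** *Let $R_t=p_t/g_t$, with $\epsilon\le\sqrt t\lesssim\ell_0$ and $|x-y|\le C\sqrt t$. Then $R_t(x,y)=1+O(\sqrt t)$. Up to $O(\epsilon+t^{(n_0+1)/2})$, the difference $R_t(x,y)-1$ is a sum of small attachments to $x$ and $y$, with scales $\lesssim\sqrt t$. The term of order $n\le n_0$ in (H1) adds $n$ vertices.*

*Proof.* That term is a chain from $x$ to $y$ with durations $t_0+\dots+t_n=t$. Split the integral according to the largest duration, which is at least $t/(n+1)$. Bound its factor by the supremum and remove its edge. What remains is a forest rooted at $x$ and $y$.

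Use $g_t(x,y)\ge ct^{-D/2}$ and $1\le\sqrt{t/t_0}$. After division by $g_t$, the integrand is at most $C^n$ times a product of $n$ factors $t_i^{-(D+1)/2}e^{-c|x_e|^2/t_i}$. Its integral is at most $(C\sqrt t)^n$, which controls the tail of the series.

Durations below $\epsilon^2$ contribute $O(\epsilon)$. Divide the others into dyadic ranges and cut each Gaussian off at a scale $\lambda_e\asymp\sqrt{t_i}\log T$. Integrating over $t_i$ then gives a factor $\lesssim\lambda_e^{1-D}$. Splitting each $H$ into its two summands identifies the drift vertices. □

### B.2 A probe for the drift

Choose $\Phi$ so that $\widehat\Phi$ is a Gevrey-2 cutoff, equal to one on $|k|\le1$ and zero on $|k|\ge2$. Put $\psi=\Phi_{1/2}-\Phi$. Since $f$ is Lipschitz,
$$f=\Phi_{\ell_0}*f+\sum_{1/T\le\ell\le\ell_0}\psi_\ell*f+O(1/T).\tag{5}$$
Both $\Phi$ and $\psi$ decay like $e^{-c\sqrt{|x|}}$. Truncation at radius $\asymp\ell\log^3T$ therefore turns their rescalings into neutral edges, with negligible error.

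For $\gamma\in\mathcal K$, let $g^\gamma$ be the heat kernel with constant covariance $\gamma$. Let $\varphi$ be a smooth probability density supported in a small ball, and put $\varphi^i=\partial_i\varphi$. Define
$$\Lambda_t^\gamma f(z,z')=\frac1{g_t^\gamma(z,z')}\int_0^t\!\!\int g_s^\gamma(z,u)\,f(u)\cdot\nabla_ug^\gamma_{t-s}(u,z')\,du\,ds,$$
$$\mathcal Q^\gamma_{\ell,ij}f(y)=\frac1\ell\iint\varphi^i_\ell(z-y)\,\varphi^j_\ell(z'-y)\,\Lambda^\gamma_{\ell^2}f(z,z')\,dz\,dz'.$$

**Lemma B.2.** *If the support of $\varphi$ is small enough, there are matrix kernels $\kappa^\gamma$ with $|\kappa^\gamma|+|\partial_\gamma\kappa^\gamma|\le Ce^{-c\sqrt{|x|}}$ such that*
$$\psi_\ell*f=\kappa_\ell^\gamma*\mathcal Q^\gamma_\ell f\qquad\text{for all }\gamma\in\mathcal K.$$

*Proof.* By scaling, take $\ell=1$. For $f(u)=ve^{\mathrm ik\cdot u}$, Gaussian integration gives
$$\Lambda_1^\gamma f=\int_0^1e^{\mathrm ik\cdot((1-s)z+sz')-s(1-s)k^\top\gamma k/2}\big[\tilde v\cdot(z'-z)-\mathrm is\,k\cdot v\big]\,ds,\qquad\tilde v=\gamma^{-1}v.$$
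Hence, at $z=z'=0$,
$$\partial_{z_i}\partial_{z_j'}\Lambda_1^\gamma f=\mathrm i\alpha\,(k_i\tilde v_j-k_j\tilde v_i)+\mathrm i\alpha'\,k_ik_j\,(k\cdot v),$$
where $\alpha,\alpha'>0$ depend on $k$ and $\gamma$.

Suppose this matrix vanishes and $k\ne0$. Its antisymmetric part gives $v\parallel\gamma k$, and its symmetric part gives $k\cdot v=0$. Thus $v=0$.

As the support of $\varphi$ shrinks, the symbol $q^\gamma(k)$ of $\mathcal Q_1^\gamma$ converges to this injective map, uniformly for $1\le|k|\le4$ and $\gamma\in\mathcal K$. We may therefore set $\widehat\kappa^\gamma=\widehat\psi\,(q^*q)^{-1}q^*$. Since $q$ is analytic, this function and its $\gamma$-derivatives are compactly supported and uniformly Gevrey-2. This gives the decay. □

On a time window of length $4\ell^2$, let $y,z,z',y'$ be the positions at times $0,\ell^2,2\ell^2,4\ell^2$. The probe is
$$\xi=\frac1\ell\cdot\frac{\varphi_\ell^i(z-y)\,\varphi^j_\ell(z'-y)\,\varphi_\ell(y'-y)}{g_{\ell^2}(y,z)\,g_{\ell^2}(z,z')\,g_{2\ell^2}(z',y')}.$$
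Its conditional mean given $y,y'$ is $\varphi_\ell(y'-y)\,Q(y,y')/p_{4\ell^2}(y,y')$, where
$$Q(y,y')=\frac1\ell\iint\varphi_\ell^i(z-y)\varphi_\ell^j(z'-y)\,R_{\ell^2}(y,z)R_{\ell^2}(z,z')R_{2\ell^2}(z',y')\,dz\,dz'.$$
Since $\int\varphi^i=0$ and $R=1+O(\ell)$, we have
$$|\xi|\le C/\ell,\qquad |Q|\le C,\qquad|\mathbb E[\xi\mid y,y']|\le C.\tag{6}$$

A *probe diagram* satisfies (D1) and (D2), but each drift vertex $y$ is a leaf and carries $\mathcal Q^{\Gamma(x)}_{\ell,ij}f(y)$. Here $1/T\le\ell\le\ell_0$, $x$ is the parent of $y$, and the edge between them has scale $\asymp\ell\log^3T$.

**Expansion of a probe.** At such a leaf, attach $z,z',y'$ by neutral edges and expand the three ratios in $Q$ using Lemma B.1. The truncation error is negligible because $\ell\ge1/T$. The constant term vanishes. So do the first-order terms of the two outer ratios, since each is independent of $z$ or of $z'$. The remaining terms are:

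1. The first-order drift term of the middle ratio, with all matrices frozen at $\Gamma(x)$. This is $\mathcal Q_{\ell,ij}^{\Gamma(x)}f(y)$.
2. The error made by that freezing. All points lie within distance $\lesssim\ell$ of $x$, so Lipschitz continuity multiplies the size by $\lesssim\ell$.
3. The first-order covariance term of the middle ratio. It multiplies the size by $\lesssim1$ and has no drift vertex.
4. Terms in which Lemma B.1 adds at least two vertices. They multiply the size by $\ell^{-1}\prod_e\lambda_e\lesssim\ell$.

Each term preserves (D2). Indeed, choose one small edge $e_*$ incident to $y,z,z'$ or $y'$, and put all other new small edges in $E_0$. The component of $y$ has lost its drift label and gains at most one. The leftover factor $\lambda_{e_*}/\ell$ is $\lesssim1$.

### B.3 Coarse fields

Call a random field $e$ *weakly small* if, for every deterministic bounded $A$,
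$$\|e\|_\infty\lesssim1,\qquad\sup_x\mathbb E|e(x)|^4\lesssim T^{-1},\qquad\mathbb E\Big|\int Ae\Big|^2\lesssim\frac{\|A\|_\infty^2}T.$$
Insert $e$ at one or more vertices of a diagram that is independent of $e$. The resulting value has $L^2$ norm $\lesssim T^{-1/2}$. For one insertion this is the third bound. For several it follows from the first two, using Minkowski's and Hölder's inequalities.

**Lemma B.3.** *Two batches yield fields $c\le\widehat\rho\le C$ and $|\widehat f|\le C$ such that*
$$\rho/\widehat\rho=1+\mathcal E+e,\qquad\Phi_{\ell_0}*f=\widehat f-\Phi_{\ell_0}*(f\mathcal E)+e'.\tag{7}$$
*Here $\mathcal E$ is a sum of small attachments with computable kernels, and $e,e'$ are weakly small. Evaluating $\widehat\rho(x)$ requires only the data, $x$ and $\Gamma(x)$.*

*Proof.* Stationarity gives $\frac d{dt}\int\rho(y)g_t(y,x)\,dy=-\int\rho(y)H_t(y,x)\,dy$. Therefore $\rho=\rho_c+\mathcal D\rho$, where
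$$\rho_c(x)=\int\rho(y)g_{\ell_0^2}(y,x)\,dy,\qquad\mathcal Du(x)=\int_0^{\ell_0^2}\!\!\int u(y)H_t(y,x)\,dy\,dt.$$
The operator $\mathcal D$ has norm $O(\ell_0)$ on $L^1$ and $L^\infty$. As in Lemma B.1, it is a sum of small attachments up to negligible error.

Average $g_{\ell_0^2}(Z_0,x)$ over one batch. The error has pointwise $L^4$ norm $\lesssim\ell_0^{-D}T^{-1/2}\le T^{-1/4}$. Its integral against $A$ has variance $\lesssim\|A\|_\infty^2/T$, because $\int g_{\ell_0^2}(y,x)\,dx\le C$.

Define $\widehat\rho$ by clipping this average to a positive interval that contains the range of $\rho_c$ with a margin. Clipping changes the average by at most a constant times its squared error. Hence $\widehat\rho-\rho_c$ is weakly small.

Put $\mathcal E=\widehat\rho^{-1}\sum_{n=1}^{n_0}\mathcal D^n\widehat\rho$. Up to negligible error, $e=\widehat\rho^{-1}\sum_{n=0}^{n_0}\mathcal D^n(\rho_c-\widehat\rho)$. Replacing the prefactor by $\rho_c^{-1}$ costs only a quadratic error, so $e$ is weakly small.

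On a second batch, average
$$\sum_{t\in\epsilon^2\mathbb Z\cap[0,1)}\Phi_{\ell_0}(x-Z_t)\,\widehat\rho(Z_t)^{-1}(Z_{t+\epsilon^2}-Z_t).$$
Given $\widehat\rho$, its mean is $\Phi_{\ell_0}*(f\rho/\widehat\rho)+O(\epsilon)$. The Burkholder–Davis–Gundy inequality gives the same two moment bounds as before. Clip with a margin to obtain $\widehat f$, and substitute the first identity of (7). □

### B.4 Sampling a diagram along one path

Consider a probe diagram with $k$ vertices. Order them by deleting an edge of largest scale, ordering both components recursively, and concatenating. Let $m_j$ be the scale of the edge deleted between positions $j-1$ and $j$, and put $m_1=1$.

The numbers $m_2,\dots,m_k$ are a rearrangement of the edge scales. For $i<j$, the largest scale on the tree path from $i$ to $j$ is $\max_{i<l\le j}m_l$. In particular, $|x_j-x_{j-1}|\le km_j$ on the support of $K$.

For a probe vertex, set $\tau_j=4\ell_j^2$ and $t_j^+=t_j+\tau_j$. For any other vertex, set $\tau_j=\epsilon^2$ and $t_j^+=t_j$. In both cases $\tau_j$ divides $m_j^2$ and $m_{j+1}^2$. Consider the tuples
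$$t_1\in\tau_1\mathbb Z\cap[0,1),\qquad t_j\in\tau_j\mathbb Z\cap\big(t_{j-1}^++[m_j^2,2m_j^2)\big),$$
and define
$$S=\operatorname*{avg}_{\mathbf t}\ \frac{K(Z_{t_1},\dots,Z_{t_k})\prod_{j\in\mathsf N}\xi_j}{\widehat\rho(Z_{t_1})\prod_{j\ge2}g_{t_j-t_{j-1}^+}(Z_{t_{j-1}^+},Z_{t_j})}.\tag{8}$$
Here $\xi_j$ is the probe on $[t_j,t_j^+]$, and all kernels use the observed values of $\Gamma$. By the Markov property,
$$\mathbb ES=\operatorname*{avg}_{\mathbf t}\int K(x)\,\frac\rho{\widehat\rho}(x_1)\prod_{j\in\mathsf N}\varphi_{\ell_j}(x_j^+-x_j)Q_j(x_j,x_j^+)\prod_{j\ge2}R_{t_j-t^+_{j-1}}(x_{j-1}^+,x_j).\tag{9}$$
The integral is over all $x_j$ and the probe exit points $x_j^+$, with $x_j^+=x_j$ at other vertices.

**Lemma B.4.** *For fixed $K$ and $\widehat\rho$, we have $\mathbb ES^2\lesssim1$.*

*Proof.* By (D1), the coefficient of $\prod_j\xi_j$ in (8) is $\lesssim\mathsf s$. Split each $\xi_j$ into its conditional mean given the endpoints of its window and a centered part. It suffices to treat the term in which exactly a set $\mathsf C\subseteq\mathsf N$ of probes is centered.

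*Decoupling.* For each $j$, mark the intervals of the grid $\tau_j\mathbb Z$ independently with probability $1/2$. Call an interval *free* if it is marked and lies in no marked interval belonging to another index. The grids are dyadic, so free intervals with different indices have disjoint interiors.

The windows $[t_j,t_j+\tau_j]$ of one tuple have disjoint interiors. They are therefore all free with a probability $P_{\mathbf t}\ge2^{-k^2}$. By Jensen's inequality, we may fix the marks and multiply each summand by $\mathbf 1\{\text{all windows free}\}/P_{\mathbf t}$.

Suppose two surviving tuples differ at some $j\in\mathsf C$. Every other factor in the product of their summands is determined by the path outside the interior of $[t_j,t_j^+]$. The Markov property makes the expectation zero. By (6), the second moment is thus
$$\lesssim\mathsf s^2\prod_{j\in\mathsf C}\tau_j^{-1}\cdot\Pr(t_j=t_j'\text{ for all }j\in\mathsf C),$$
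where $\mathbf t,\mathbf t'$ are independent uniform tuples.

*Collision probability.* Given the earlier times, $t_l$ has density at most $m_l^{-2}$ with respect to $\tau_l$ times counting measure. Later steps do not increase this density bound, because $\tau_l$ divides $m_{l+1}^2$.

For $j\in\mathsf C$, let $M_j=\max_{i<l\le j}m_l$, where $i$ is the preceding element of $\mathsf C$, or $0$ if there is none. The collision probability is at most $\prod_{j\in\mathsf C}\tau_j/M_j^2$. The second moment is therefore $\lesssim\mathsf s^2/\prod_jM_j^2$.

*Use of (D2).* Fix $\lambda<1$, and suppose that $n$ of the $M_j$ are at most $\lambda$. In the forest of edges with scale at most $\lambda$, the set $\mathsf C$ meets at most $|\mathsf C|-n$ components. Deleting $E_0$ separates all its elements. Hence $E_0$ contains at least $n$ edges of scale at most $\lambda$.

This holds for every $\lambda$, and all scales are at most one. Thus $\prod_{e\in E_0}\lambda_e\le\prod_jM_j$, and (D2) completes the proof. □

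### B.5 Iterated bias correction

**Proposition B.5.** *Fix the tree, scales, drift labels and size of a diagram. There is an estimator $\widehat\Psi$ of its value $\Psi$, linear in $K$, such that $\mathbb E|\widehat\Psi-\Psi|^2\lesssim1/T$ for every deterministic kernel satisfying (D1).*

*Proof.* We describe one round, which uses four fresh batches. All statements are conditional on earlier rounds.

Insert (5) at every drift vertex. Replace $\Phi_{\ell_0}*f$ using (7) and omit $e'$, at an $L^2$ cost $\lesssim T^{-1/2}$. Multiply out. The terms containing $\mathcal E$ are diagrams of size $\lesssim\ell_0\mathsf s$. Lemma B.2, with $\gamma$ equal to $\Gamma$ at the original drift vertex, turns all other terms into probe diagrams of size $\mathsf s$.

For each probe diagram, average (8) over a fresh batch, using a fresh $\widehat\rho$. Lemma B.4 bounds the sampling error by $\lesssim T^{-1/2}$ in $L^2$.

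In the mean (9), expand $\rho/\widehat\rho$ by (7), the ratios $R$ by Lemma B.1, and each $Q_j$ as in Section B.2. Omitting $e$ again costs $\lesssim T^{-1/2}$. The product of the leading terms is the value of the probe diagram. Every other product is a diagram, after averaging its kernel over $\mathbf t$.

Consequently, up to an $L^2$ error $\lesssim T^{-1/2}$, the value $\Psi$ equals an observed statistic plus a sum of new diagrams. Each new diagram is of one of two kinds:

- it has size $\lesssim\ell_0\mathsf s$;
- it has size $\lesssim\mathsf s$ and strictly fewer drift vertices.

The second kind occurs when the only nonleading factors are covariance terms, item 3 of the probe expansion.

Repeat the round on the new diagrams. Discard a diagram after $n_0$ steps of the first kind, since its value is then negligible. The length of each run of steps of the second kind is bounded by the current number of drift vertices, and a round multiplies the number of vertices by a bounded factor. Hence the number of rounds and all vertex counts are bounded in terms of $D$.

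Summing the $\lesssim1$ errors proves the bound. Every operation is linear in $K$. □

**Approximate covariances.** Every computable factor above is bounded by $T^C$ and is $T^C$-Lipschitz in its matrix arguments on $\mathcal K$. Indeed, spatial cutoffs depend only on positions, and denominators are bounded below on the relevant supports. The procedure has bounded depth. For an initial kernel with the same properties, using $\widetilde\Gamma$ in place of $\Gamma$ thus changes the output by at most $T^{C-C_1}$. We take $C_1$ large in Lemma A.1.

## C FROM LOCAL FUNCTIONALS TO RETURNS

### C.1 A corrected critic equation

Extend $L^\pi$ to $\mathbb T^D$ by adding half the Laplacian in the auxiliary coordinates, and extend $\nu$ uniformly. This leaves $J(\pi)$ unchanged. By (2), the covariance of $L^\pi$ is a known function of $\Gamma$, while $b^\pi$ and $r^\pi$ are components of $f$.

Let $\Pi$ be the orthogonal projection onto the span $\mathcal V$ of periodized, compactly supported $C^3$ orthonormal scaling functions at resolution $\ell_0^2$ (Meyer, 1992). Its dimension is $N_0\asymp T^{1/50}$, and its kernel is a neutral edge. It is bounded on $L^\infty$ and $C^{2,1/2}$, and $\|u-\Pi u\|_\infty\le C\ell_0^2\|\nabla u\|_\infty$.

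Put $\varkappa=\ell_0^{-2}$ and $\mathcal S=\varkappa(\varkappa+\beta-L^\pi)^{-1}$. By (H3), $\|(I-\Pi)\mathcal S\|_{\infty\to\infty}\le C\ell_0$. Hence
$$\mathcal M:=\varkappa(\beta-L^\pi+\varkappa\Pi)^{-1}=\mathcal S\sum_{n\ge0}\big((I-\Pi)\mathcal S\big)^n.$$
Define
$$\mathcal B(u,U)=\big\langle u,\ \mathcal M\{r^\pi+(L^\pi-\beta)U\}\big\rangle.\tag{10}$$

**Lemma C.1.** *There is an estimator $\widehat{\mathcal B}$, linear in $u$ and affine in $U$, whose $L^2$ error at each fixed pair is $\lesssim\|u\|_\infty(1+\|U\|_{C^2})T^{-1/2}$.*

*Proof.* Take Laplace transforms at $\varkappa+\beta$ in (H1) for $L^\pi$. This gives $\mathcal S=\sum_n\varkappa\widetilde g\widetilde H^n$, with $\|\widetilde H\|_{\infty\to\infty}\le C\ell_0$. Truncate this series and the series for $\mathcal M$ at order $n_0$. Restrict durations to $[\epsilon^2,\ell_0^2\log^2T]$ and decompose them as in Lemma B.1. All errors are negligible.

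Now (10) is a sum of integrals along chains. The factors $\varkappa\widetilde g$ and $\Pi$ give neutral edges, and each $\widetilde H$ gives an edge that contributes $\lambda_e$ to the size. A drift vertex is either the left endpoint of an $\widetilde H$-edge or the last vertex. Deleting the $\widetilde H$-edges therefore verifies (D2). Apply Proposition B.5. □

Choose $\widehat U\in\mathcal V$ with $\widehat{\mathcal B}(u,\widehat U)=0$ for all $u\in\mathcal V$, taking $\widehat U=0$ if this system is singular. Set
$$\widehat J=\langle\nu,\widehat U\rangle+\widehat{\mathcal B}(\nu/\varkappa,\widehat U).\tag{11}$$

### C.2 Proof of Theorem 4.1

*The population equation.* Put $U_*=\Pi V^\pi$, so that $\|U_*\|_{C^2}\le C$ by (H4). Since $\Pi(V^\pi-U_*)=0$,
$$\mathcal M\{r^\pi+(L^\pi-\beta)U_*\}=\varkappa(V^\pi-U_*).$$
Thus $\mathcal B(u,U_*)=0$ for all $u\in\mathcal V$.

This equation is stable. Suppose $U\in\mathcal V$ and $\Pi\mathcal M(\beta-L^\pi)U=v$. Put $z=\varkappa^{-1}\mathcal M(\beta-L^\pi)U$. Then $\Pi z=v/\varkappa$ and $(\beta-L^\pi)(U-z)=v$. Therefore
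$$U=v/\varkappa+\Pi(\beta-L^\pi)^{-1}v,\qquad\|U\|_\infty\le C\|v\|_\infty.\tag{12}$$

*An exact error identity.* Let $\rho^\pi$ be the discounted occupation density of the target policy, which is bounded by (H2). Put $u_*=\nu/\varkappa+\Pi\rho^\pi$. For every smooth $z$,
$$\langle\rho^\pi,(\beta-L^\pi+\varkappa\Pi)z\rangle=\varkappa\langle u_*,z\rangle.$$
It follows that $\langle u_*,\mathcal Mv\rangle=\langle\rho^\pi,v\rangle$, and hence $\mathcal B(u_*,U)=J(\pi)-\langle\nu,U\rangle$ for every $U$. Since $\Pi\rho^\pi\in\mathcal V$,
$$\widehat J-J(\pi)=(\widehat{\mathcal B}-\mathcal B)(u_*,\widehat U).\tag{13}$$

*The stochastic error.* Normalize the scaling functions in supremum norm. Their $C^2$ norms are at most $CN_0$. Let $\eta$ be the sum of $|(\widehat{\mathcal B}-\mathcal B)(u,U)|$, where $u$ ranges over this basis and $\nu$, and $U$ ranges over this basis and $0$. Lemma C.1 gives $\mathbb E\eta\lesssim N_0^3T^{-1/2}$.

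By Markov's inequality, with probability at least $0.9$,
$$\eta\lesssim N_0^3T^{-1/2},\qquad|(\widehat{\mathcal B}-\mathcal B)(u_*,U_*)|\lesssim T^{-1/2}.$$
The second bound applies because $(u_*,U_*)$ is deterministic, although unknown.

On this event, the estimated equation differs from the population equation by $O(N_0\eta)=o(1)$ in the supremum operator norm. By (12), $\|\widehat U-U_*\|_\infty\le CN_0\eta$. Then (13) gives
$$|\widehat J-J(\pi)|\lesssim T^{-1/2}+N_0\eta^2\lesssim T^{-1/2}+N_0^7/T\lesssim T^{-1/2}.$$
By Lemma A.1 and the remark ending Appendix B, the same bound holds for the actual log with probability at least $3/4$, from every starting state.

Finally, split the log into $\lceil8\log(1/\delta)\rceil$ pieces and take the median of their estimates. Each piece succeeds with conditional probability at least $3/4$, so the Azuma–Hoeffding inequality gives confidence $1-\delta$. Clipping to $[-B/\beta,B/\beta]$ covers the case of pieces that are too short for the argument above. □

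### C.3 Proofs of the corollaries

*Corollary 4.2.* We have
$$J(\pi)-J(\pi')=\langle\rho^\pi,\ r^\pi-r^{\pi'}+(L^\pi-L^{\pi'})V^{\pi'}\rangle.$$
By (H4), this is at most $C\sup_x\int|w-w'|\,d\pi_0$ in absolute value. Apply Theorem 4.1 with failure probability $\delta/N$ to each point of the net, and choose the largest estimate. □

*Corollary 4.3.* Let $\pi_\pm$ be the Gaussian policies with means $\mu_{\phi\pm\sigma_ee_j}$ and covariance $\sigma_e^2I$. Their density ratios are $\exp(v\cdot U-|v|^2/2)$, where $v=(\mu_{\phi\pm\sigma_ee_j}-\mu_\phi)/\sigma_e$ is bounded and Lipschitz. Assumption 2.2 thus holds uniformly in $\sigma_e$. Theorem 4.1 with $\delta=1/T$ estimates $J(\pi_\pm)$ with mean-squared error $\lesssim1/T$.

By (H4) and a Neumann series in $L^2$, the return is analytic, with uniform bounds, on an $L^\infty$ neighborhood of the coefficients of $\mu_\phi$. Gaussian averaging changes the coefficients and their first action derivatives by $O(\sigma_e^2)$. Hence
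$$\frac{J(\pi_+)-J(\pi_-)}{2\sigma_e}=\partial_{\phi_j}J(\mu_\phi)+O(\sigma_e^2).$$
The risk is $\lesssim(T\sigma_e^2)^{-1}+\sigma_e^4\asymp T^{-2/3}$.

For optimality we adapt the two-point argument of Anonymous (2026). Take a constant scalar actor at $0$, uniform $\nu$, $\sigma=I$, $r=\sin2\pi x_1$, and
$$b_\pm(x,a)=\pm\varrho^3\zeta(a/\varrho)\cos(2\pi x_1)e_1.$$
Here $\zeta$ is smooth, odd and compactly supported, with $\zeta'(0)\ne0$. The two gradients differ by a multiple of $\varrho^2$, while Girsanov's formula bounds the relative entropy by $CT\varrho^6$. Take $\varrho=cT^{-1/6}$. □

## D MINIMAX LOWER BOUNDS

We use Le Cam's argument with two priors. Suppose their data laws are within total variation $1/4$, and their returns are separated by $2\Delta$ outside events of prior probability $o(1)$. Then the error $\Delta$ is unavoidable.

Both constructions add a small drift $v$ to a constant-coefficient generator with resolvent $G$. The operator $\nabla G$, with the gradient taken in the noisy coordinates, is bounded on $L^\infty$. With $\mu=G^*\nu$ and $V_0=Gr$, the Neumann series gives
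$$J=\langle\mu,r\rangle+\langle\mu,v\cdot\nabla V_0\rangle+\langle\mu,v\cdot\nabla G(v\cdot\nabla V_0)\rangle+O(\|v\|_\infty^3\|r\|_\infty).\tag{14}$$

### D.1 Proof of Theorem 5.1

*The family.* Write the state as $(s,y,z)\in\mathbb T\times\mathbb T\times\mathbb T^{d-2}$, and let $\nabla$ and $\Delta$ act on $(y,z)$. Choose a scale $\ell\asymp T^{-3/(d-2)}$, and put $\theta=\ell^5$ and $\eta=\ell^{5m+10}$.

Fix $\zeta\in C_c^\infty((0,1)^{d-2})$ with $\int\zeta=0$ and $\int\zeta^2=1$. With independent signs $\omega_c$ on the grid of spacing $\ell$, set $\Omega(z)=\sum_c\omega_c\zeta((z-c)/\ell)$. Let $\chi_1,\chi_2\ge0$ be smooth periodic functions with disjoint supports, and let $0\le\chi_0\in C_c^\infty(0,1)$. Normalize all three to have integral one.

For $\iota=\pm1$, define
$$r=\eta\,\chi_0(s/\theta)\,\chi_1(y/\ell^2)\,\Omega(z),\qquad F_0=\iota\eta\,\chi_2'(y/\ell^2)\,\Omega(z).$$
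Extend $F_0$ in the clock variable as follows.

- For $-1/2\le s\le0$, take $F_s=e^{-s\Delta/2}F_0$, cut off smoothly on $[-1/2,-1/4]$. There $F$ and its derivatives are $O(e^{-c/\ell^4})$, since all $y$-frequencies of $F_0$ are at least $2\pi/\ell^2$.
- For $0\le s\le\theta$, take the degree-$m$ Taylor polynomial of this expression, times a smooth cutoff in $s/\theta$ that equals one near zero.
- Elsewhere in the period, take $F=0$.

The dynamics are
$$ds=dt,\qquad d(y,z)=(A_te_1+v)\,dt+dW_t,\qquad v=\nabla\log(1+F).$$
Each derivative costs at most $C/\theta$, so $\|v\|_{C^m}+\|r\|_{C^m}=o(1)$. Let $\nu$ be uniform.

*The returns differ.* Here $\mu=1/\beta$, $\int r=0$ and $\|v\|_\infty\le C\eta\ell^{-2}$. Thus (14) gives
$$\beta J=\int\nabla F\cdot\nabla Gr+O(\eta^3\ell^{-4}).$$
Rewards from later clock periods contribute an exponentially small amount, by the frequency bound. So does the interval $0\le s\le\theta$, because the spatial supports of $F$ and $r$ are separated by $c\ell^2\gg\sqrt\theta$.

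Integrating over $s\le0$ in Fourier variables $k=(k_1,k')$ leaves, up to an exponentially small error,
$$\int_0^\theta\sum_k\frac{|k|^2}{|k|^2+\beta-\mathrm ik_1}\,\overline{\widehat F_0(k)}\;e^{-u(\beta+|k|^2/2-\mathrm ik_1)}\,\widehat r_u(k)\,du.$$
The fraction equals $1+\mathrm i/k_1+O(\ell^4+\ell^6|k'|^2)$. The term $1$ contributes an exponentially small amount, again by separation of supports. By Cauchy–Schwarz, the remainder contributes $O(\eta^2\theta\ell^4)$.

In the term $\mathrm i/k_1$, replacing the exponential by one costs $O(\eta^2\theta\ell^3)$. What remains is
$$\int_0^\theta\langle\partial_y^{-1}F_0,r_u\rangle\,du=\iota\eta^2\theta\ell^2\int(\chi_2-1)\chi_1=-\iota\eta^2\theta\ell^2,$$
where $\partial_y^{-1}$ is the mean-zero primitive. Hence, for every $\omega$,
$$J=-\iota\beta^{-1}\ell^{10m+27}(1+O(\ell)).$$

*The logs agree.* Start the clock at $1/4$ and round $T$ up to an integer. Consider the likelihood of the path and actions relative to $v=0$. By Itô's formula, a passage through $-1/2\le s\le0$ contributes
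$$(1+F_0(y,z))\exp\Big(-\int A_tv_1\,dt+O(e^{-c/\ell^4})\Big),$$
where $(y,z)$ is the position at $s=0$.

Let $\Xi$ be the sum of the exponents. Freezing $v$ within each cell writes it as a martingale with increments $O(h)$, plus an error of order $T\sqrt h$ with Gaussian tails. Hence $\mathbb E|e^{-\Xi}-1|=o(1)$ in every model. Dropping these exponentials therefore changes the likelihood by $o(1)$ in $L^1$.

The remaining likelihood and the rewards depend only on the passages through $0\le s\le\theta$. Call a path *good* if it moves by less than $c\ell^2$ in each such passage, and no $z$-cube of side $\ell$ is met in two passages. Between passages, $z$ is a Brownian motion for at least a quarter of a time unit. The probability of a bad path is therefore at most
$$CTe^{-c/\ell}+CT^2\ell^{d-2}=o(1).$$

On a good path, each passage involves at most one sign and at most one of $\chi_1,\chi_2$. Its contribution depends either on $\omega_c$ alone or on $\iota\omega_c$ alone. Different passages involve different signs. After averaging over $\omega$, the two values of $\iota$ thus give the same measure on good paths and their rewards. The total variation distance is $o(1)$. □

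### D.2 Proof of Theorem 5.2

*The family.* Take $b(x,a)=a\,v(x)$, $r=\sin2\pi x_1$ and $\nu=1+\cos2\pi x_1$. Then $G=(\beta-\frac12\Delta)^{-1}$ and $\int\mu\,\partial_1V_0>0$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and put $u=(-\frac12\Delta\chi,\partial_2\chi,0,\dots,0)$. We compare $v=0$ with
$$v=\sum_{\ell\in\mathcal L}\eta_\ell\sum_c\omega_{\ell,c}\,u_{\ell,c},\qquad u_{\ell,c}(x)=u((x-c)/\ell),$$
where $c$ runs over the grid of spacing $\ell$ and the signs are independent. For a small constant $c_0$, choose the scales as follows.

- In case (i), fix $\frac1{d-2}<\alpha'<\alpha<\frac1{4m+2}$. Let $\mathcal L$ contain all scales in $[T^{-\alpha},T^{-\alpha'}]$, and put $\eta_\ell^2\ell=c_0^2(T|\mathcal L|)^{-1/2}$.
- In case (ii), take one scale $\ell\asymp T^{-2/(4m+d)}$ and $\eta_\ell=c_0\ell^m$.

In both cases $\|v\|_{C^m}$ is bounded. Put $\Delta_*=\sum_\ell\eta_\ell^2\ell$, which has the order claimed in the theorem.

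*The returns differ.* Let $\chi_{\ell,c}=\chi((\cdot-c)/\ell)$. Then
$$(\beta-\tfrac12\Delta)(\ell^2\chi_{\ell,c}\,\partial_1V_0)=u_{\ell,c}\cdot\nabla V_0+O(\ell),$$
with the error supported on the cube. The kernel of $\nabla G$ is at most $C|x|^{1-d}$, so
$$\nabla G(u_{\ell,c}\cdot\nabla V_0)=\ell\,(\nabla\chi)((\cdot-c)/\ell)\,\partial_1V_0+O(\ell^2).$$
Since $\int u\cdot\nabla\chi=\int(\partial_2\chi)^2>0$, the quadratic term in (14) has mean $(c_*+o(1))\Delta_*$, with $c_*>0$.

Let $\bar\ell$ and $\bar\eta$ be the largest scale and amplitude. Before multiplication by amplitudes, each coefficient of the quadratic term is $O(\bar\ell^{d+1})$, and their absolute sum is $O(|\mathcal L|^2)$. The linear term has coefficients $O(\ell^d)$. Together these two terms have variance at most $C|\mathcal L|^2\bar\eta^2\bar\ell^d=o(\Delta_*^2)$.

The cubic remainder is $o(\Delta_*)$ in case (i), since $\alpha<1/6$. It is $O(c_0\Delta_*)$ in case (ii). Thus the return exceeds its null value by at least $c_*\Delta_*/2$, with prior probability $1-o(1)$.

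*The data are close.* Freezing $v$ in each cell costs $O(\sqrt{Th})$ in total variation, by Girsanov's formula. The one-step likelihood is then $\exp(A_iv\cdot\Delta X_i-h|v|^2/2)$. Replacing it by $1+A_i\tanh(v\cdot\Delta X_i)$ costs a $\chi^2$ divergence of $\cosh(h|v|^2)-1$ per step, and hence another $O(\sqrt{Th})$ in total.

In this experiment the states have the same law for every $v$. Conditionally on them, the second moment of the mixture likelihood is
$$\mathbb E_{\omega,\omega'}\prod_i\big(1+\tanh(v\cdot\Delta X_i)\tanh(v'\cdot\Delta X_i)\big)\le e^{C\sum_i|\Delta X_i|^4}\,\mathbb E\,e^{\omega^\top M\omega'},$$
where
$$M_{(\ell,c),(\ell',c')}=\eta_\ell\eta_{\ell'}\sum_i(u_{\ell,c}\cdot\Delta X_i)(u_{\ell',c'}\cdot\Delta X_i).$$
The first factor tends to one in probability. Comparing signs with Gaussians bounds the second by $\det(I-M^2)^{-1/2}\le e^{\|M\|_F^2}$ when $\|M\|_F^2\le1/2$.

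Let $O_{\ell,c}$ be the sum of $|\Delta X_i|^2$ over transitions that start in the cube $(\ell,c)$. Each cube overlaps one cube at every larger scale, so
$$\|M\|_F^2\le C\sum_{\ell\le\ell'}\eta_\ell^2\eta_{\ell'}^2\sum_cO_{\ell,c}^2.$$
In case (i) the states form a Brownian path, and
$$\mathbb E\sum_cO_{\ell,c}^2\le CTh+CT\int_0^T\min\{1,\ell^d(1+t^{-d/2})\}\,dt\le C(T\ell^2+T^2\ell^d)\le CT\ell^2.$$
Therefore
$$\mathbb E\|M\|_F^2\le Cc_0^4|\mathcal L|^{-1}\sum_{\ell\le\ell'}\ell/\ell'\le Cc_0^4.$$
In case (ii), independence gives $\mathbb E\sum_cO_{\ell,c}^2\le C(Th+T^2\ell^d)$, and again $\mathbb E\|M\|_F^2\le Cc_0^4$. For small $c_0$, Markov's inequality makes the total variation distance at most $1/4$. □

## E Related work and methodological connections

**Continuous-time reinforcement learning.** The physical-time budget and the cell-pairing idea behind (1) come from Anonymous (2026). That paper allows unbounded states and degenerate noise, so Theorem 4.1 does not contain its results. Mou (2026) proves off-policy oracle inequalities for value and advantage classes under ellipticity. Yao et al. (2026) analyze policy iteration with linear features from independent transitions. Both assume action-independent noise and give practical algorithms. Theorem 4.1 allows controlled noise and has no approximation term, at the price of periodicity and a much finer mesh.

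**The value of trajectories.** Jia et al. (2024) show that, for worst-case discrete-time evaluation under value realizability, trajectories are no more helpful than independent transitions. Theorems 4.1 and 5.2(ii) separate these two data models for elliptic diffusions.

**Functional estimation.** Nickl & Ray (2020) obtain efficient inference for diffusions under smoothness conditions. Iterated bias correction follows the higher-order influence functions of Robins et al. (2008). For independent data, root-$n$ estimation of such functionals requires smoothness that grows with the dimension (Robins et al., 2009). Our corrections use tuples of points from within one path. The random-sign priors follow Ingster & Suslina (2003).

**Analytic tools.** The parametrix is classical, and Bally & Kohatsu-Higa (2015) use it for simulation with known coefficients. The argument for (4) follows Mikulevičius & Platen (1991). The probe is motivated by the reciprocal characteristics of diffusions (Krener, 1988), and the random marking by standard decoupling arguments (de la Peña & Giné, 1999). The corrected critic equation adapts the localization idea of Målqvist & Peterseim (2014). The hidden drift in Theorem 5.1 is a random Doob transform, related to Feller's (1943) observation that heterogeneity and state dependence can produce the same observed law.
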